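\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,empheq,booktabs,xcolor,mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\definecolor{boxblue}{rgb}{.9,.9,1}
\newcommand*\bluebox[1]{\colorbox{boxblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Douglas--Rachford algorithm and alternating projections:\\
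exact rates from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
When two convex sets merely touch, different projection methods can converge
at very different speeds. Bauschke, Dao, Noll and Phan quantified this for the
real axis and the epigraph of a convex function, by finding exact asymptotic
rates for the Douglas--Rachford algorithm and for alternating projections.

We give a short and self-contained proof of their two theorems. The obtuse angle
inequality for a single projection yields both the recursion for the iterates
and their convergence, and a classical difference quotient then gives the rates.
Neither the convergence theory of the two algorithms nor subdifferential
calculus is needed. We also show that, for every function in this class, the
Douglas--Rachford algorithm is at no iteration behind alternating projections.
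\end{abstract}

\section{Introduction}

\subsection*{Two algorithms}

Suppose that we seek a common point of two intersecting closed convex subsets
$A$ and $B$ of a Euclidean space $X$. Projection methods approach this problem
through nearest points, whose basic property is as follows.

\begin{fact}[obtuse angle inequality]\label{f:proj}
Let $C\subseteq X$ be nonempty, closed and convex. Every $z\in X$ has a unique
nearest point $p=P_Cz$ in $C$, and
\begin{equation}\label{e:obtuse}
(\forall c\in C)\quad \scal{z-p}{c-p}\leq 0.
\end{equation}
\end{fact}

The \emph{method of alternating projections (MAP)}, analyzed for convex sets by
Bregman \cite{Bregman}, iterates $P_AP_B$. The \emph{Douglas--Rachford algorithm
(DRA)}, in the form due to Lions and Mercier \cite{LM}, generates
$z_{n+1}=Tz_n$, where
\begin{equation}\label{e:T}
T=\Id-P_A+P_B(2P_A-\Id),
\end{equation}
and it uses the shadows $P_Az_n$ as approximate solutions.

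\subsection*{Goal and contributions}

Bauschke, Dao, Noll and Phan \cite{BDNP} studied both methods when $A$ is the
real axis in $\RR^2$ and $B$ is the epigraph of a convex function $f$ that is
tangent to $A$ at the origin. Their main result,
\cite[Theorem~5.3]{BDNP},\footnote{Statement numbers refer to the arXiv version
of \cite{BDNP}.} says that DRA converges superlinearly, linearly or sublinearly
according as $f''_+(0)$ is infinite, finite and positive, or zero, and it
identifies the asymptotic constants. Its companion, \cite[Theorem~4.3]{BDNP},
says that MAP is always sublinear.\footnote{Exact rates for MAP were later found
for certain semialgebraic sets by Ochiai, Sekiguchi and Waki \cite{OSW}, and for
exponentially flat $f$ by Bauschke and Tung \cite[Section~5]{BT}. For DRA with a
hyperplane and an epigraph under Slater's condition, see \cite{Slater}. We know
of no proof of \cite[Theorem~5.3]{BDNP} other than the original one.}

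\emph{Our goal is to prove both theorems, at full strength, directly from
\eqref{e:obtuse}.} They appear below as Theorem~\ref{t:dra} (DRA) and
Theorem~\ref{t:map} (MAP).

Like \cite{BDNP}, we pass through a scalar recursion. The simplification comes
from the observation that one inequality, namely \eqref{e:key} below, can do the
work of all the convex analysis and fixed point theory imported there:

\begin{center}\small
\begin{tabular}{@{}p{.58\textwidth}p{.36\textwidth}@{}}\toprule
Ingredient in \cite{BDNP} & Replacement\\ \midrule
General convergence theorem for DRA, description of $\Fix T$, and the normal
cone $N_{A-B}(0)$
& $t=0$ in \eqref{e:key}, then telescope\\[1mm]
General convergence theorem for MAP, and firm nonexpansiveness of $P_B$
& $t=0$ in \eqref{e:key}\\[1mm]
Subdifferential formula for projecting onto an epigraph
& divide \eqref{e:key} by a positive number\\ \bottomrule
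\end{tabular}
\end{center}

\noindent
There are two further savings. The sublinearity of MAP, obtained in \cite{BDNP}
from a continuity theorem for subdifferentials, follows here because $(x,0)$
lies within distance $f(x)$ of $B$. And the six statements that lead in
\cite[Section~2]{BDNP} from the generalized Stolz--Ces\`aro theorem, through an
integral comparison, to the power law are replaced by the identity
\eqref{e:quot}. The only results we quote are Fact~\ref{f:proj} and Cauchy's
theorem on arithmetic means; each takes a few lines to prove
(Appendix~\ref{a:facts}).

The tools themselves are not new. Inequality \eqref{e:key} is \eqref{e:obtuse}
written for an epigraph. It is part of \cite[Fact~4.1]{BDNP}, where it is taken
from \cite{BC}, and the choice $t=0$ serves in \cite[Corollary~4.2]{BDNP} to
locate the projection; see also \cite[Lemma~5.1]{Slater}. Our telescoping
estimate is an instance of Fej\'er monotonicity. Taking differences of a negative
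power is the classical way to treat slowly convergent iterations such as those
in \cite[Part~I, Problems~173--174]{PS}. It underlies \cite[Section~2]{BDNP},
and \cite[Lemma~3.1]{OSW} uses it in a form close to ours, for integer exponents
and analytic remainders.

Finally, DRA and MAP are compared in \cite{BDNP} on examples, by computing both
rates. Corollary~\ref{c:compare} adds a comparison that needs no rates and holds
for every admissible $f$.

\subsection*{Organization}

Section~\ref{s:aux} contains what we need about real sequences, and
Section~\ref{s:step} analyzes one projection onto $B$. These are applied to MAP
in Section~\ref{s:map} and to DRA in Section~\ref{s:dra}. The proof of the main
theorem does not depend on Section~\ref{s:map}. We write
$\mathbb N=\{0,1,\dots\}$ and $\RPP=\left]0,+\infty\right[$. As usual,
$x^*\in\partial f(x)$ means that $x\in\dom f$ and $x^*(t-x)\leq f(t)-f(x)$ for
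all $t\in\dom f$.

\section{Auxiliary results}\label{s:aux}

\begin{fact}[Cauchy]\label{f:cauchy}
If a real sequence $(v_n)_\nnn$ satisfies $v_{n+1}-v_n\to\lambda\in\RR$, then
$v_n/n\to\lambda$.
\end{fact}

Our terminology agrees with that of \cite{BDNP}.

\begin{definition}[speed of convergence]
Let $(x_n)_\nnn$ decrease strictly to $0$, with $x_{n+1}/x_n\to\gamma$. The
convergence is \emph{superlinear} if $\gamma=0$, \emph{linear} if $0<\gamma<1$,
and \emph{sublinear} if $\gamma=1$. Sublinear convergence is called
\emph{logarithmic} if also $(x_{n+1}-x_{n+2})/(x_n-x_{n+1})\to1$.
\end{definition}

\begin{proposition}[power law]\label{p:power}
Let $(x_n)_\nnn$ decrease strictly and sublinearly to $0$, let $q\in\RR$, and
suppose that $\delta_n=(x_n-x_{n+1})/x_{n+1}^q\to\delta\in\RPP$. Then $q>1$, the
convergence is logarithmic, and
\begin{equation}\label{e:power}
n^{1/(q-1)}x_n\to\big((q-1)\delta\big)^{-1/(q-1)}.
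\end{equation}
\end{proposition}
\begin{proof}
Set $u_n=x_n/x_{n+1}$, so that $1<u_n\to1$. Since
$x_{n+1}^{q-1}=(u_n-1)/\delta_n\to0$, we have $q>1$. Next,
$(x_{n+1}-x_{n+2})/(x_n-x_{n+1})=u_{n+1}^{-q}\delta_{n+1}/\delta_n\to1$.
Finally, by the definition of the derivative of $u\mapsto u^{1-q}$ at $1$,
\begin{equation}\label{e:quot}
x_{n+1}^{1-q}-x_n^{1-q}=\delta_n\,\frac{1-u_n^{1-q}}{u_n-1}\to(q-1)\delta.
\end{equation}
Fact~\ref{f:cauchy} gives $x_n^{1-q}/n\to(q-1)\delta$, which is \eqref{e:power}.
\end{proof}

\section{One projection step}\label{s:step}

From now on,\footnote{In \cite{BDNP}, $f$ is also even and the starting value
lies in $\dom f$. Neither assumption will be needed.}
\begin{subequations}
\begin{empheq}[box=\bluebox]{gather}
f\colon\RR\to\left]-\infty,+\infty\right]
\text{ is convex and lower semicontinuous,}\\
f(0)=f'(0)=0,\qquad f(x)>0\text{ for }x\neq0,\\
A=\RR\times\{0\},\qquad B=\epi f.
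\end{empheq}
\end{subequations}
Thus $f$ is finite near $0$, the set $B$ is closed and convex, and
$P_A(x,r)=(x,0)$. Since $f$ is lower semicontinuous and positive away from $0$,
every decreasing sequence $(x_n)_\nnn$ in $\RPP$ satisfies
\begin{equation}\label{e:zero}
f(x_n)\to0\quad\Rightarrow\quad x_n\to0.
\end{equation}

\begin{proposition}[one step]\label{p:step}
Let $x>0$ and $r\geq0$, and set $(x_+,s)=P_B(x,-r)$ and $r_+=r+s$. Then
$s=f(x_+)$, $0<x_+<x$,
\begin{equation}\label{e:descent}
0<r_+f(x_+)\leq x_+(x-x_+),
\end{equation}
and $x=x_++r_+x_+^*$ for some $x_+^*\in\partial f(x_+)$.
\end{proposition}
\begin{proof}
Because $s\geq f(x_+)\geq-r$, the point $(x_+,f(x_+))\in B$ is at least as close
to $(x,-r)$ as $(x_+,s)$ is. Hence $s=f(x_+)$, and \eqref{e:obtuse} with
$c=(t,f(t))$ reads
\begin{equation}\label{e:key}
(\forall t\in\dom f)\quad (x-x_+)(t-x_+)\leq r_+\big(f(t)-f(x_+)\big).
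\end{equation}
If $x_+$ were $0$, this would give $x\leq r_+f(t)/t\to0$ as $t\downarrow0$,
contrary to $x>0$. So $r_+\geq f(x_+)>0$. Now $t=0$ in \eqref{e:key} gives
\eqref{e:descent}, which forces $0<x_+<x$. Dividing \eqref{e:key} by $r_+$ shows
that $(x-x_+)/r_+\in\partial f(x_+)$.
\end{proof}

\section{Method of alternating projections (MAP)}\label{s:map}

We reserve the letter $x$ for DRA and write the MAP sequence as
\begin{empheq}[box=\bluebox]{equation}
y_0\in\RPP,\qquad(\forall\nnn)\quad(y_{n+1},0)=P_AP_B(y_n,0).
\end{empheq}
The next result is \cite[Theorem~4.3]{BDNP}, together with the constant from
\cite[Proposition~4.5(iii)]{BDNP}.

\begin{theorem}[rate of MAP]\label{t:map}
For every $\nnn$ there is $y_{n+1}^*\in\partial f(y_{n+1})$ such that
\begin{equation}\label{e:map}
y_n=y_{n+1}+f(y_{n+1})y_{n+1}^*
\quad\text{and}\quad
f^2(y_{n+1})\leq y_{n+1}(y_n-y_{n+1}).
\end{equation}
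The sequence $(y_n)_\nnn$ decreases strictly and sublinearly to $0$. Suppose in
addition that $f$ is differentiable on a right neighbourhood of $0$ and that
$\lim_{x\downarrow0}f(x)f'(x)/x^q=c\in\RPP$ for some $q\in\RR$. Then $q>1$, the
convergence is logarithmic, and
\begin{equation}
n^{1/(q-1)}y_n\to\big((q-1)c\big)^{-1/(q-1)}.
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{p:step} with $r=0$ gives, by induction, $0<y_{n+1}<y_n$ and
\eqref{e:map}. As $(y_n)_\nnn$ converges, the inequality in \eqref{e:map} shows
that $f(y_n)\to0$, so $y_n\to0$ by \eqref{e:zero}. For $n\geq1$, the distance
from $(y_n,0)$ to $B$ is at least $y_n-y_{n+1}$, and it is at most $f(y_n)$
because $(y_n,f(y_n))\in B$. Hence
\begin{equation}
0<1-\frac{y_{n+1}}{y_n}\leq\frac{f(y_n)}{y_n}\to f'(0)=0.
\end{equation}
Under the additional hypothesis, $(y_n-y_{n+1})/y_{n+1}^q\to c$ by
\eqref{e:map}, and Proposition~\ref{p:power} applies.
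\end{proof}

\section{Douglas--Rachford algorithm (DRA)}\label{s:dra}

With $T$ as in \eqref{e:T}, the DRA sequence is given by
\begin{empheq}[box=\bluebox]{equation}
x_0\in\RPP,\qquad r_0=0,\qquad
(\forall\nnn)\quad(x_{n+1},r_{n+1})=T(x_n,r_n).
\end{empheq}
To allow for kinks, we read $\lim_{x\downarrow0}f'(x)/x^q=c$ as saying that
$x^*/x^q\to c$ whenever $x\downarrow0$ and $x^*\in\partial f(x)$. If $f$ is
differentiable near $0$, which is how the proof in \cite{BDNP} treats it, this is
the ordinary meaning.\footnote{Nothing is lost in the nonsmooth case either.
Suppose the limit $c\in[0,+\infty]$ exists merely along the points where $f$ is
differentiable. These are dense near $0$, so for small $x>0$ we may pick two of
them with $x-x^2<a<x<b<x+x^2$. Every $x^*\in\partial f(x)$ lies between $f'(a)$
and $f'(b)$, while $a/x\to1$ and $b/x\to1$. Hence $x^*/x^q\to c$.}
This applies in particular to $f''_+(0)=\lim_{x\downarrow0}f'(x)/x$.

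We can now prove the main result, \cite[Theorem~5.3]{BDNP}.

\begin{theorem}[rate of DRA]\label{t:dra}
We have $x_n\downarrow0$ and $r_n\uparrow r_\infty\in\left]0,x_0\right]$. For
every $\nnn$ there is $x_{n+1}^*\in\partial f(x_{n+1})$ such that
\begin{equation}\label{e:dra}
0<x_{n+1}=x_n-r_{n+1}x_{n+1}^*<x_n
\quad\text{and}\quad r_{n+1}=r_n+f(x_{n+1}).
\end{equation}
If $f''_+(0)$ exists in $[0,+\infty]$, then
\begin{equation}\label{e:ratio}
\frac{x_{n+1}}{x_n}=\frac{1}{1+r_{n+1}x_{n+1}^*/x_{n+1}}
\to\frac{1}{1+r_\infty f''_+(0)},
\end{equation}
and the convergence of $(x_n)_\nnn$ is
\begin{enumerate}
\item[\rm(i)] superlinear when $f''_+(0)=+\infty$;
\item[\rm(ii)] linear when $f''_+(0)\in\RPP$;
\item[\rm(iii)] sublinear when $f''_+(0)=0$.
\end{enumerate}
If, in case {\rm(iii)}, $\lim_{x\downarrow0}f'(x)/x^q=c\in\RPP$ for some
$q\in\RR$, then $q>1$, the convergence is logarithmic, and
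\begin{equation}
n^{1/(q-1)}x_n\to\big((q-1)r_\infty c\big)^{-1/(q-1)}.
\end{equation}
\end{theorem}
\begin{proof}
In the notation of Proposition~\ref{p:step}, we have
$T(x,r)=(0,r)+P_B(x,-r)=(x_+,r_+)$. Thus \eqref{e:dra} holds by induction, and
$(r_n)_\nnn$ increases strictly. By \eqref{e:descent},
\begin{equation}
r_{n+1}^2-r_n^2\leq2r_{n+1}f(x_{n+1})\leq2x_{n+1}(x_n-x_{n+1})
\leq x_n^2-x_{n+1}^2.
\end{equation}
Telescoping gives $r_n\leq x_0$, so
$r_n\uparrow r_\infty\in\left]0,x_0\right]$. Therefore
$f(x_{n+1})=r_{n+1}-r_n\to0$, and $x_n\downarrow0$ by \eqref{e:zero}.

The rates come from rewriting \eqref{e:dra} as
\begin{equation}\label{e:master}
(\forall q\in\RR)\quad
\frac{x_n-x_{n+1}}{x_{n+1}^q}=r_{n+1}\,\frac{x_{n+1}^*}{x_{n+1}^q}.
\end{equation}
Taking $q=1$ gives \eqref{e:ratio}, and with it (i)--(iii). Under the last
hypothesis, the right side of \eqref{e:master} tends to $r_\infty c\in\RPP$, and
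Proposition~\ref{p:power} applies.
\end{proof}

\begin{remark}[step sizes]
By \eqref{e:map} and \eqref{e:dra}, both methods perform proximal steps for $f$;
compare \cite[Remarks~4.11 and~5.2]{BDNP}. The step size of MAP is the latest
function value $f(y_n)$, which tends to $0$. The step size of DRA is the sum
$r_n=f(x_1)+\dots+f(x_n)$, which increases.
\end{remark}

The larger step size keeps DRA ahead, whether or not the limits in the two
theorems exist.

\begin{corollary}[DRA is never behind MAP]\label{c:compare}
If $x_0=y_0$, then $x_n\leq y_n$ for every $\nnn$.
\end{corollary}
\begin{proof}
Suppose that $x_{n+1}>y_{n+1}$. The two subgradient inequalities give
\begin{equation}
0<y_{n+1}^*\leq\frac{f(x_{n+1})-f(y_{n+1})}{x_{n+1}-y_{n+1}}\leq x_{n+1}^*.
\end{equation}
In particular, $r_{n+1}\geq f(x_{n+1})>f(y_{n+1})$, and so
\begin{equation}
x_n=x_{n+1}+r_{n+1}x_{n+1}^*>y_{n+1}+f(y_{n+1})y_{n+1}^*=y_n.
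\end{equation}
Repeating this, we reach $x_0>y_0$, a contradiction.
\end{proof}

We finish by recovering the leading example of \cite{BDNP}.

\begin{example}[$\frac1p|x|^p$]
Let $f(x)=\frac1p|x|^p$ with $1<p<+\infty$. The rates are as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}\toprule
Method & Exponent & Convergence & Asymptotics\\ \midrule
MAP & $p>1$ & logarithmic
& $n^{1/(2p-2)}y_n\to\big(p/(2p-2)\big)^{1/(2p-2)}$\\[1mm]
DRA & $1<p<2$ & superlinear
& $x_{n+1}/x_n^{1/(p-1)}\to r_\infty^{-1/(p-1)}$\\[1mm]
DRA & $p=2$ & linear & $x_{n+1}/x_n\to1/(1+r_\infty)$\\[1mm]
DRA & $p>2$ & logarithmic
& $n^{1/(p-2)}x_n\to\big((p-2)r_\infty\big)^{-1/(p-2)}$\\ \bottomrule
\end{tabular}
\end{center}
The first row is Theorem~\ref{t:map} with $q=2p-1$ and $c=1/p$. For the second,
\eqref{e:dra} gives $x_n/x_{n+1}^{p-1}=x_{n+1}^{2-p}+r_{n+1}\to r_\infty$. The
third is \eqref{e:ratio}, and the fourth is Theorem~\ref{t:dra} with $q=p-1$ and
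$c=1$.
\end{example}

\appendix
\section{The two quoted facts}\label{a:facts}

Both arguments are the standard textbook ones.

\begin{proof}[Proof of Fact~\ref{f:proj}]
A nearest point $p$ exists by compactness. For $c\in C$ and $0<\tau\leq1$, the
point $p+\tau(c-p)$ lies in $C$, so
\begin{equation}
0\leq\|z-p-\tau(c-p)\|^2-\|z-p\|^2=-2\tau\scal{z-p}{c-p}+\tau^2\|c-p\|^2.
\end{equation}
Divide by $\tau$ and let $\tau\downarrow0$ to get \eqref{e:obtuse}. The case
$\tau=1$ then gives $\|z-c\|^2\geq\|z-p\|^2+\|c-p\|^2$, so $p$ is unique.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:cauchy}]
Given $\varepsilon>0$, choose $m$ with $|v_{k+1}-v_k-\lambda|\leq\varepsilon$
for all $k\geq m$. Then $|v_n-v_m-(n-m)\lambda|\leq(n-m)\varepsilon$ for
$n\geq m$, and hence $\limsup_{n\to\infty}|v_n/n-\lambda|\leq\varepsilon$.
\end{proof}

\end{document}
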